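# A Spectral Johnson–Lindenstrauss Lemma for Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods on high-dimensional data are often run after a random linear projection of the $n$ inputs to $\mathbb R^m$. The Johnson–Lindenstrauss (JL) lemma shows that each entry of the kernel matrix $K$ then changes little. However, ridge regression and Gaussian process inference invert $K+\lambda I$, so they need a spectral approximation. For general data, existing arguments give one only when $m$ is at least the rank of the inputs or of order $(n/\lambda)^2$.

We show that, up to logarithmic factors, the required dimension is $s_\lambda/\varepsilon^2$, where $s_\lambda$ is the statistical dimension of $K$. (i) **Reduction:** the spectral error of any perturbation of $K$ is controlled by its error on random principal submatrices of size $O(s_\lambda)$. (ii) **Upper bounds:** a Gaussian projection to $\widetilde O(s_\lambda/\varepsilon^2)$ dimensions suffices for Gaussian, Laplace and Matérn kernels, at any input dimension and radius, and for one-hidden-layer neural kernels. Polynomial kernels of degree $p$ need only $\widetilde O(p(s_\lambda+p)/\varepsilon^2)$ dimensions. (iii) **Lower bounds:** no oblivious linear map improves either rate by more than logarithmic factors. The guarantees extend to predictions at unseen points, and one projection serves all radial kernels at once.

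## 1 Introduction

A simple way to scale a kernel method is to replace each input $x$ by a random projection $Px$ and leave the method unchanged. This is done in Gaussian process (GP) regression (Guhaniyogi and Dunson, 2016), Bayesian optimization (Nayebi et al., 2019) and polynomial kernel sketching (Song et al., 2021). Because $P$ is linear, the compressed data can be updated in a stream or summed across machines. Because $P$ does not involve the kernel, the kernel can be chosen after the original data are discarded.

The theory of this procedure has a large gap. For a radial kernel, the JL lemma (Johnson and Lindenstrauss, 1984) gives entrywise error $O(\sqrt{\log n/m})$. This implies a spectral approximation only when $m\gtrsim(n/\lambda)^2\log n$. For polynomial kernels, Song et al. (2021) require $P$ to embed the whole span of the data, which can take $n$ rows. Woodruff and Zandieh (2022, Section 4.1) identify this requirement as an obstacle and explain why the JL property cannot replace it. They avoid it by using several correlated sketches. This leaves a basic question: *how many dimensions does a single linear projection need in order to preserve a regularized kernel matrix?*

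**Setup and Notation.** Let $x_1,\dots,x_n\in\mathbb R^d$, and let $\kappa$ be a kernel defined in every dimension. Unless stated otherwise, $P\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1/m)$ entries. For $\lambda>0$, put
$$K_{ij}=\kappa(x_i,x_j),\qquad \widetilde K_{ij}=\kappa(Px_i,Px_j),\qquad s_\lambda=s_\lambda(K)=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable or of its norm. For symmetric $E$ and $H\succ0$, let $\|E\|_H=\|H^{-1/2}EH^{-1/2}\|$. The *distortion* is $\Delta=\|\widetilde K-K\|_{K+\lambda I}$. Thus $\Delta\le\varepsilon$ means
$$(1-\varepsilon)(K+\lambda I)\preceq\widetilde K+\lambda I\preceq(1+\varepsilon)(K+\lambda I).$$

A *radial kernel* has the form $\kappa(x,y)=\int e^{-t|x-y|^2/2}\mu(dt)$ for a probability measure $\mu$ on $[0,\infty)$. These are exactly the continuous normalized functions of distance that are positive semidefinite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace, Matérn and rational quadratic kernels. Throughout, $\varepsilon,\delta\in(0,1)$, and $c,C$ are positive constants that may change from line to line.

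**Our Contributions.** We first show that the distortion is decided by small subsets of the data. This step uses nothing about the kernel or the projection.

> **Main Result 1 (Reduction, Theorem 1).** There is a random set of $O(s_\lambda+1)$ points, with law depending only on $K$ and $\lambda$, such that $\Delta$ is at most three times the root-mean-square distortion on that set at ridge $\lambda/n$.

For a small set, one might expect a subspace embedding to finish the proof. This works for polynomial kernels but fails for the Gaussian kernel. We instead bound the sensitivity of the kernel matrix to a random change of metric.

> **Main Result 2 (Upper bounds, Theorems 2 and 3).** For every radial kernel, $\Delta\le\varepsilon$ with probability $1-\delta$ once
> $$m\ge C\varepsilon^{-2}\big(L\bar s\log\bar s+L^2\log(\bar s/\delta)\big),\qquad \bar s=s_\lambda+2,\quad L=2+\log\big(n(1+2/\lambda)\big).$$
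> The same bound covers one-hidden-layer neural kernels and polynomial kernels, with a suitable $L$. For polynomial kernels of fixed degree, $m=O((s_\lambda+\log(2/\delta))/\varepsilon^2)$ suffices.

For radial kernels $s_\lambda\le n/\lambda$, so up to logarithms this improves the entrywise bound at least quadratically. For polynomial kernels of degree $p$, it replaces the factor $p^2n$ in the span-embedding bound by $p(s_\lambda+p)$, again up to logarithms.

> **Main Result 3 (Lower bounds, Theorem 5).** For large $d$, oblivious linear maps need $m=\Omega(s_\lambda/\varepsilon^2)$ in the worst case for every nonconstant radial kernel. They need $m=\Omega(p(s_\lambda+p)/\varepsilon^2)$ for polynomial kernels of odd degree $p$. For the Gaussian kernel, a term $L^2/\varepsilon^2$ is also necessary.

Finally, we turn to how the compressed data are used.

> **Main Result 4 (Prediction and model selection, Theorems 6 and 7).** For radial kernels, the projection preserves the GP posterior variance at a test point to relative error $O(\varepsilon)$. The posterior mean moves by $O(\varepsilon)$ posterior standard deviations in root mean square. With $m=\widetilde O(s/\varepsilon^2)$, one projection gives $\Delta\le\varepsilon$ for all radial kernels and all subsets of the data with statistical dimension at most $s$.

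### 1.1 Related Works

For the linear kernel, $O(s_\lambda/\varepsilon^2)$ dimensions are known to suffice (Cohen et al., 2016; Avron et al., 2017a). Those proofs use the fact that $P$ nearly preserves the norm of every fixed feature vector. For nonlinear kernels this is false: $P\otimes P$ inflates the squared norm of the identity tensor by about $1+d/m$. Guarantees for projected GPs assume a low-dimensional subspace (Nayebi et al., 2019) or manifold (Guhaniyogi and Dunson, 2016).

Another line of work builds nonlinear feature maps for a given kernel. Examples are random Fourier features (Rahimi and Recht, 2007; Avron et al., 2017b), Nyström sampling (Musco and Musco, 2017) and tensor sketching or sampling (Ahle et al., 2020; Woodruff and Zandieh, 2022; Beretta and Musco, 2026). Cheng et al. (2022) and Dutta and Dutta (2026) study embeddings that preserve pairwise kernel distances. These works bound a number of features, whereas we bound the number of linear measurements of the input.

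Our reduction combines volume sampling and residual sampling (Deshpande et al., 2006; Dereziński et al., 2020) with Maurey's empirical method. Rudelson and Zhou (2013) and Oliveira (2013) use that method to extend inequalities from sparse vectors to dense ones. Charikar and Waingarten (2022) similarly derive dimension reduction from coresets. Our sensitivity bound adapts the Hölder argument behind level-$k$ inequalities (O'Donnell, 2014). Klartag and Regev (2011) used such inequalities to study restrictions to random subspaces.

## 2 Kernel Approximation from Projected Inputs

### 2.1 Reduction to Small Submatrices

For $T\subseteq[n]$, let $E_T$ denote the principal submatrix of $E$ indexed by $T$. Set
$$\lambda_0=\lambda/n,\qquad k=4\lceil s_\lambda+1\rceil .$$

**Theorem 1 (Reduction).** *For every $K\succeq0$ and $\lambda>0$, there is a random set $T\subseteq[n]$ with $|T|\le k$ such that every symmetric matrix $E$ satisfies*
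$$\|E\|_{K+\lambda I}\le3\Big(\mathbb E_T\|E_T\|_{K_T+\lambda_0I}^2\Big)^{1/2}.$$

*Proof.* Let $K_0=K+\lambda_0I$ and $\ell=k/4$. The map $y\mapsto y/(y+\lambda)$ is $1/\lambda$-Lipschitz, so $s_\lambda(K_0)\le s_\lambda+1\le\ell$. Give $\mathbb R^n$ the inner product $v^\top K_0v'$, with norm $|\cdot|_0$. For $S\subseteq[n]$, let $w_i$ be the component of $e_i$ orthogonal to the vectors supported on $S$, and let $\rho_i=|w_i|_0$. Then $w_i$ is supported on $S\cup\{i\}$, and it vanishes exactly when $i\in S$.

We first choose $S$. Draw it with probability proportional to $\pi(S)=\det((K_0/\lambda)_S)$. Differentiating $\sum_St^{|S|}\pi(S)=\det(I+tK_0/\lambda)$ at $t=1$ gives $\mathbb E|S|=s_\lambda(K_0)$. For $i\notin S$ we have $\pi(S\cup\{i\})=\pi(S)\rho_i^2/\lambda$. Summing over $S$ and $i$ gives $\mathbb E\sum_i\rho_i^2/\lambda=\mathbb E|S|$. We can therefore fix a set $S$ with
$$|S|+Z/\lambda\le2\ell,\qquad Z:=\sum_i\rho_i^2 .$$
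If $S=[n]$, take $T=S$. Otherwise draw $i_1,\dots,i_{2\ell}$ independently with probabilities $p_i=\rho_i^2/Z$, and let $T=S\cup\{i_1,\dots,i_{2\ell}\}$.

Fix $\alpha\in\mathbb R^n$ and write $\alpha=\beta+\sum_i\alpha_iw_i$, where $\beta$ is supported on $S$. Define
$$v=\beta+\frac1\ell\sum_{j=1}^{\ell}\frac{\alpha_{i_j}}{p_{i_j}}w_{i_j},$$
and define $v'$ in the same way from the other $\ell$ indices. The vectors $v,v'$ are independent, are supported on $T$, and have mean $\alpha$. Moreover,
$$\mathbb E|v|_0^2\le|\alpha|_0^2+\frac1\ell\sum_{i\notin S}\frac{\alpha_i^2\rho_i^2}{p_i}\le|\alpha|_0^2+2\lambda|\alpha|^2\le3\,\alpha^\top(K+\lambda I)\alpha .$$
Write $D_T=\|E_T\|_{K_T+\lambda_0I}$. By independence and Cauchy–Schwarz,
$$|\alpha^\top E\alpha|=|\mathbb E\,v^\top Ev'|\le\mathbb E\big[D_T|v|_0|v'|_0\big]\le(\mathbb ED_T^2)^{1/2}\,\mathbb E|v|_0^2 .$$
The law of $T$ does not depend on $\alpha$ or $E$, so the claim follows. ∎

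Let $\Delta_T=\|\widetilde K_T-K_T\|_{K_T+\lambda_0I}$. For $q\ge2$ and any event $\mathcal E$ determined by $P$, Theorem 1 and Jensen's inequality give
$$\|\Delta\mathbf 1_{\mathcal E}\|_{L^q}\le3\max_{|T|\le k}\|\Delta_T\mathbf 1_{\mathcal E}\|_{L^q}.\tag{1}$$
No union bound over subsets is needed.

### 2.2 Polynomial Kernels

A polynomial kernel of degree $p$ has the form $\kappa(x,y)=\sum_{j=0}^pa_j\langle x,y\rangle^j$ with $a_j\ge0$. Here the reduction immediately gives a bound without logarithms. The standard Gaussian facts (G1)–(G5) are stated in Appendix A.

**Theorem 2 (Upper bound for polynomial kernels).** *If $m\ge Cp^2(s_\lambda+\log(2/\delta))/\varepsilon^2$, then $\Delta\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix $|T|\le k$. Let $\zeta$ be the largest distance from $1$ of a singular value of $P$ restricted to $\operatorname{span}\{x_i:i\in T\}$. The Gram matrices $G,\widetilde G$ of these points before and after projection satisfy
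$$(1-\zeta)_+^2G\preceq\widetilde G\preceq(1+\zeta)^2G.$$
By the Schur product theorem, entrywise powers preserve these inequalities. Hence $\Delta_T\le e^{2p\zeta}-1\le2p\zeta e^{2p\zeta}$.

Take $q=2+\log(1/\delta)$. By (G2),
$$\|2p\zeta\|_{L^{2q}}\le Cp\sqrt{(k+q)/m},\qquad \|e^{2p\zeta}\|_{L^{2q}}\le C\exp\big(Cp\sqrt{k/m}+Cp^2q/m\big)\le C.$$
Cauchy–Schwarz and (1) give $\|\Delta\|_{L^q}\le Cp\sqrt{(k+q)/m}\le\varepsilon/e$. Markov's inequality completes the proof. ∎

**Remark.** This argument fails for the Gaussian kernel. Take the points $0,e_1,\dots,e_n$, the ridge $\lambda=1/n$, and the map $x\mapsto\sqrt t\,x$. For $v=(-e^{-1/2},1/n,\dots,1/n)$,
$$v^\top\widetilde Kv=(e^{-1/2}-e^{-t/2})^2+(1-e^{-t})/n,\qquad v^\top(K+\lambda I)v=O(1/n).$$
Bounded distortion therefore requires $|t-1|=O(n^{-1/2})$. An oblivious subspace embedding of that accuracy has $\Omega(n^2)$ rows. A nearly linear bound must use more about the randomness of $P$.

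### 2.3 Radial and Neural Kernels

We call $\kappa$ a *Gaussian feature kernel of order $r$* if, in every dimension,
$$\kappa(x,y)=\mathbb E\big[\phi(\Omega x,\xi)\,\phi(\Omega y,\xi)\big].$$
Here $\Omega$ is a standard Gaussian matrix with $r$ rows, $\xi$ is independent of $\Omega$, and $\phi$ is real and measurable. No smoothness is assumed. With $R=\max_i|x_i|$, define
$$b=\sup_{0\preceq\Gamma\preceq4R^2I_r}\big(\mathbb E_{g\sim\mathcal N(0,\Gamma),\,\xi}\,\phi(g,\xi)^4\big)^{1/2},\qquad L=2+\log\big(n(1+b/\lambda)\big).$$
Any finite upper bound on $b$ may be used in its place. The main examples are as follows.

- **Radial kernels.** Take $\phi=\sqrt2\cos(\sqrt t\,g+\theta)$, with $t\sim\mu$ and $\theta$ a uniform phase. Then $b\le2$ for every $R$.
- **One-hidden-layer networks.** The choice $\phi=\sigma(g)$ gives the network GP kernel, and $\phi=\sigma(g_1)+g_2\sigma'(g_1)$ gives the neural tangent kernel. For a fixed Lipschitz activation such as ReLU, $b=O(1+R^2)$.
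- **Polynomial kernels.** Take $\phi=\sqrt{a_0}+\sum_{j\ge1}\sqrt{2a_j/j!}\,\operatorname{Re}(z^j)$ with $z=(g_1+\mathrm ig_2)/\sqrt2$. Since $\|z^j\|_{L^4}\le(CR)^j\sqrt{j!}$, we have $b\le C^p\max_iK_{ii}$. Thus $L$ is $O(p)$ plus a logarithmic term.

**Theorem 3 (Upper bound for Gaussian feature kernels).** *Let $\bar s=s_\lambda+2$. There is a constant $C$, depending only on $r$, such that if*
$$m\ge C\,\frac{L\bar s\log\bar s+L^2\log(\bar s/\delta)}{\varepsilon^2},$$
*then $\Delta\le\varepsilon$ with probability at least $1-\delta$.*

The main step is an estimate for one small set of points.

**Proposition 4 (Distortion on a fixed set).** *Let $k,q\ge2$ and $|T|\le k$, and let $\mathcal E=\{\max_i|Px_i|\le2R\}$. There are constants $c,C$, depending only on $r$, such that*
$$\eta:=\sqrt{\frac{L(k+L)\log k+L^2q}{m}}\le c\quad\Longrightarrow\quad\|\Delta_T\mathbf 1_{\mathcal E}\|_{L^q}\le C\eta .$$

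The proof is in Appendix A. It views $\widetilde K_T$ as a function of the covariance $P^\top P$ of the Gaussian weights. The relative derivative of this function in a standard Gaussian direction has norm of order at most $\sqrt{L(k+L)\log k}$, which controls the fluctuations. Averaging over $P$ changes only an $r\times r$ covariance, which controls the bias.

*Proof of Theorem 3.* Take $k=4\lceil s_\lambda+1\rceil$ and $q=2+\log(1/\delta)$. For a large enough constant in the hypothesis, Proposition 4 and (1) give $\|\Delta\mathbf 1_{\mathcal E}\|_{L^q}\le\varepsilon/e$. Hence $\Pr(\Delta\mathbf 1_{\mathcal E}>\varepsilon)\le e^{-q}\le\delta/2$. Also $\Pr(\mathcal E^c)\le ne^{-m/2}\le\delta/2$, because $L\ge\log n$. ∎

### 2.4 Lower Bounds

Call a distribution over $m\times d$ matrices *valid* for a point configuration if, for every rotation of that configuration in $\mathbb R^d$, it achieves $\Delta\le\varepsilon$ with probability at least $9/10$.

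**Theorem 5 (Lower bounds).** *Let $d\ge n\ge2$ and $\varepsilon\le c$.*

1. *Let $\kappa$ be a nonconstant radial kernel and $\lambda=1$. There are $n$ points with $s_\lambda=\Theta(n)$ for which validity requires $m\ge c\min\{d,s_\lambda/\varepsilon^2\}$. Even a nonlinear, data-dependent map of these points needs $m\ge n-1$. Here the constants depend on $\kappa$.*
2. *Let $\kappa(x,y)=\langle x,y\rangle^p$ with $p$ odd, and let $\lambda=1$. There are $n$ unit vectors with $s_\lambda=\Theta(n)$ for which validity requires $m\ge c\min\{d,p(s_\lambda+p)/\varepsilon^2\}$.*
3. *Let $\kappa$ be the Gaussian kernel and let $n$ be large. There are $n$ points and a ridge with $L=\Theta(n)$ for which validity requires $m\ge c\min\{d,L^2/\varepsilon^2\}$.*

The proof is in Appendix B.

**Remark.** When $p\ge\log n$, part 2 has $L=O(p)$, so it matches Theorem 3 up to the single factor $\log\bar s$. For fixed odd $p$, it matches Theorem 2 up to a constant. Part 3 shows that the bound $O(s_\lambda/\varepsilon^2)$, which holds for the linear kernel, is false for the Gaussian kernel.

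## 3 Prediction and Model Selection after Projection

### 3.1 Unseen Test Points

Consider a centered GP with a radial kernel and noise variance $\lambda\le n$, so that the labels satisfy $y\sim\mathcal N(0,K+\lambda I)$. Let $\hat f(x)$ and $V(x)$ be the posterior mean and variance of the latent function at $x$. Let $\tilde f(x)$ and $\widetilde V(x)$ be the same quantities computed from the projected inputs.

**Theorem 6 (Posterior at a test point).** *Fix $x\in\mathbb R^d$ and $\varepsilon\le1/2$. Under the hypothesis of Theorem 3 with a larger constant, with probability at least $1-\delta$,*
$$|\widetilde V(x)-V(x)|\le3\varepsilon V(x),\qquad\mathbb E_y\big(\tilde f(x)-\hat f(x)\big)^2\le12\varepsilon^2V(x).$$

*Proof.* Append $n$ copies of $x$ to the data. This is a rank-one update of the second-moment operator in feature space, so $s_\lambda$ grows by at most $1$. Let $H,\widetilde H$ be the enlarged regularized kernel matrices. By Theorem 3, we may assume $\|\widetilde H-H\|_H\le\varepsilon$.

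Let $\Phi$ be the feature map of $\kappa$. For $v=(-w,\mathbf 1/n)$,
$$v^\top Hv=\Big|\Phi(x)-\sum_iw_i\Phi(x_i)\Big|^2+\lambda|w|^2+\lambda/n .$$
The minimum over $w$ is $V(x)+\lambda/n$, and the minimizer satisfies $\hat f(x)=w^\top y$. The same holds after projection. Since the features have unit norm,
$$V(x)\ge\min_w\big[(1-\sqrt n|w|)_+^2+\lambda|w|^2\big]=\frac{\lambda}{n+\lambda}.$$
Thus $V(x)+\lambda/n\le3V(x)$, and comparing the two minima gives the first claim.

Let $v,\tilde v$ be the two minimizers and put $\gamma=\tilde v-v$. Optimality gives $\gamma^\top Hv=\gamma^\top\widetilde H\tilde v=0$. Therefore
$$(1-\varepsilon)\gamma^\top H\gamma\le\gamma^\top\widetilde H\gamma=\gamma^\top(H-\widetilde H)v\le\varepsilon\sqrt{\gamma^\top H\gamma}\,\sqrt{3V(x)} .$$
Finally, $\gamma^\top H\gamma=\mathbb E_y(\tilde f(x)-\hat f(x))^2$. ∎

The mean squared error of the projected predictor at $x$ is thus within a factor $1+12\varepsilon^2$ of the Bayes error. For $N$ test points, replace $\delta$ by $\delta/N$.

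### 3.2 One Projection for All Radial Kernels

The bandwidth, the ridge, and sometimes the training subset are chosen after looking at the projected data. The next result allows such choices.

**Theorem 7 (Simultaneous approximation).** *Fix $x_1,\dots,x_n$, $\lambda>0$ and $s\in[1,n]$. Let $L=2+\log(n(1+2/\lambda))$, and suppose that*
$$m\ge C\varepsilon^{-2}L^2\big(sL+\log(1/(\varepsilon\delta))\big).$$
*With probability at least $1-\delta$, for every radial kernel, every $U\subseteq[n]$ and every $\lambda'\ge\lambda$,*
$$s_{\lambda'}(K_U)\le s\quad\Longrightarrow\quad\|\widetilde K_U-K_U\|_{K_U+\lambda'I}\le\varepsilon .$$

*Proof.* Let $K^t,\widetilde K^t$ be the matrices of the kernel $e^{-t|x-y|^2/2}$. Except with probability $\delta/2$, the event $\mathcal E$ holds and all squared distances are preserved within a factor $4$. We work on this event.

The function $h(t)=\sum_{i,j}e^{-t|x_i-x_j|^2/8}$ is deterministic and monotone, with values in $[0,n^2]$. Comparing derivatives entry by entry shows that both $\|K^t-K^{t'}\|$ and $\|\widetilde K^t-\widetilde K^{t'}\|$ are at most $16|h(t)-h(t')|$. Hence there is a deterministic grid of $1+O(n^3/(\varepsilon\lambda))$ values such that every $t\ge0$ has a grid value $t'$ for which both differences are at most $\varepsilon\lambda_0/24$.

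Apply Proposition 4 with $k=4\lceil s+1\rceil$ and $q=C(kL+\log(1/(\varepsilon\delta)))$. Take a union bound over the grid and the at most $(n+1)^k$ sets $T$ with $|T|\le k$. Except with probability $\delta/2$, all the corresponding distortions $\Delta_T$ are at most $\varepsilon/6$. It follows that, for all $t\ge0$ and all $k$-sparse $v$,
$$|v^\top(\widetilde K^t-K^t)v|\le\tfrac\varepsilon3\,v^\top(K^t+\lambda_0I)v .$$
Integrating against $\mu$ gives the same inequality for every radial kernel. Since $\lambda'/|U|\ge\lambda_0$, Theorem 1 applied to $K_U$ and $\lambda'$ finishes the proof. ∎

## 4 Conclusion

For radial kernels, the number of random linear measurements needed to preserve a regularized kernel matrix is $s_\lambda/\varepsilon^2$, up to factors logarithmic in $n$ and $1/\lambda$. Neither the rank nor the radius of the data enters. For polynomial kernels, the corresponding rate is $p(s_\lambda+p)/\varepsilon^2$, with a matching lower bound for odd $p$.

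Two questions remain. First, we have not determined the exact logarithms. For radial kernels, our upper bound contains $Ls_\lambda\log s_\lambda$, while our lower bounds give $s_\lambda$ and $L^2$ separately. Second, Proposition 4 uses the Gaussian distribution of $P$. By Theorem 1, extending our results to sparse or fast transforms, or to deep neural kernels, requires only a moment bound for $O(s_\lambda)$ fixed points.

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. *RANDOM*, 2017a.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression. *ICML*, 2017b.
- L. Beretta, C. Musco. A tight analysis of Khatri–Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
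- M. Charikar, E. Waingarten. The Johnson–Lindenstrauss lemma for clustering and subspace approximation. arXiv:2205.00371, 2022.
- K. Cheng, S. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. arXiv:2210.00244, 2022.
- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- S. Dutta, K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
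- R. Guhaniyogi, D. Dunson. Compressed Gaussian process for manifold regression. *JMLR*, 2016.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- A. Nayebi, A. Munteanu, M. Poloczek. A framework for Bayesian optimization in embedded subspaces. *ICML*, 2019.
- J. Nelson, H. Nguyen. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
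- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 2013.
- I. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.
- Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- D. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

## Appendix A. Proofs for Section 2.3 (Radial and Neural Kernels)

We use five standard facts. Below, $z,z'$ are independent standard Gaussian vectors and $q\ge2$.

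- **(G1)** If $f\ge0$ is $a$-Lipschitz, then $\|f(z)\|_{L^q}\le\mathbb Ef(z)+Ca\sqrt q$ (Vershynin, 2018).
- **(G2)** For an $m\times k$ standard Gaussian matrix $W$ with $m\ge k$, let $\zeta(W)=\max_i|\sigma_i(W)/\sqrt m-1|$. Then $\Pr(\sqrt m\,\zeta\ge\sqrt k+t)\le2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** For symmetric $A$, $\|z^\top Az-\operatorname{tr}A\|_{L^q}\le C(\sqrt q\|A\|_F+q\|A\|)$. This is the Hanson–Wright inequality (Vershynin, 2018).
- **(G4)** If $f$ is an integrable, locally Lipschitz map into a finite-dimensional normed space, then $\|f(z)-\mathbb Ef(z)\|_{L^q}\le\frac\pi2\|Df(z)[z']\|_{L^q}$. This is the Maurey–Pisier inequality (Pisier, 1986).
- **(G5)** For symmetric $k\times k$ matrices $X_i$, $\mathbb E\|\sum_iz_iX_i\|\le(2\log(2k)\,\|\sum_iX_i^2\|)^{1/2}$ (Tropp, 2015).

Constants in this appendix may depend on $r$.

### A.1 Sensitivity to the Weight Covariance

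The matrix $K_T$ and the law of $(Px_i)_{i\in T}$ depend only on the Gram matrix of these points. We may therefore assume that the points lie in $\mathbb R^k$ and that $P=W/\sqrt m$, with $W$ an $m\times k$ standard Gaussian matrix. From the event $\mathcal E$ we use only the bounds for $i\in T$.

Let $\varphi(\Omega,\xi)=(\phi(\Omega x_i,\xi))_{i\in T}$, and identify $\mathbb R^{r\times k}$ with $\mathbb R^r\otimes\mathbb R^k$. For a covariance $\Sigma$ on this space, define
$$H(\Sigma)=\mathbb E_{\Omega\sim\mathcal N(0,\Sigma),\,\xi}\big[\varphi\varphi^\top\big]+\lambda_0I .$$
Then $H(I)=K_T+\lambda_0I$. With $M=W^\top W/m$, we also have $H(I_r\otimes M)=\widetilde K_T+\lambda_0I$.

Let $\mathcal C=\{\Sigma:I/4\prec\Sigma\prec4I\}$. For $\Sigma\in\mathcal C$, each $\Omega x_i$ has covariance at most $4R^2I_r$. Hence, under $\mathcal N(0,\Sigma)$,
$$\|v^\top\varphi\|_{L^4}\le\sqrt{bn}\,|v|\le e^L\qquad\text{whenever }|v|^2\le1/\lambda_0.\tag{2}$$

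The map $H$ is smooth on $\mathcal C$. Indeed, the Gaussian density and its derivatives in $\Sigma$ are locally dominated by multiples of the $\mathcal N(0,4I)$ density. Put $\psi=H(\Sigma)^{-1/2}\varphi(\Sigma^{1/2}z,\xi)$, so that $\mathbb E\psi\psi^\top\preceq I$. Differentiating the density gives, for symmetric $A$,
$$\mathcal D_\Sigma(A):=H(\Sigma)^{-1/2}\,DH(\Sigma)\big[\Sigma^{1/2}A\Sigma^{1/2}\big]\,H(\Sigma)^{-1/2}=\tfrac12\,\mathbb E\big[\psi\psi^\top(z^\top Az-\operatorname{tr}A)\big].$$

**Lemma 8.** *Let $\Sigma\in\mathcal C$.*

*(a) Every symmetric $A$ satisfies $\|\mathcal D_\Sigma(A)\|\le C(\sqrt L\|A\|_F+L\|A\|)$.*

*(b) Let $A$ be a centered Gaussian symmetric matrix whose covariance, in the Frobenius inner product, is at most $\sigma^2$ times the identity. Then*
$$\|\mathcal D_\Sigma(A)\|_{L^q}\le C\sigma\big(\sqrt{L(k+L)\log k}+L\sqrt q\big).$$

*Proof.* Fix a unit vector $u$ and let $F=u^\top\psi$. We have $\|F^2\|_{L^1}\le1$, and $\|F^2\|_{L^2}\le e^{2L}$ by (2). Interpolation bounds the norm of $F^2$ with exponent $L/(L-1)$ by $(e^{2L})^{2/L}=e^4$. Hölder's inequality then gives
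$$\mathbb E[F^2|X|]\le e^4\big(\mathbb E|X|^L\big)^{1/L}\qquad\text{for every random variable }X.\tag{3}$$
Part (a) follows from (3) and (G3).

For (b), we first bound the Hilbert–Schmidt norm of the linear map $A\mapsto\mathcal D_\Sigma(A)u$. This map has rank at most $k$. Its squared norm therefore equals $\sum_j|\mathcal D_\Sigma(B_j)u|^2$ for at most $k$ Frobenius-orthonormal symmetric matrices $B_j$. Let $h(z)=(z^\top B_jz-\operatorname{tr}B_j)_j$. Since $\mathbb E\psi\psi^\top\preceq I$, every scalar $X$ satisfies $|\mathbb E[\psi X]|^2\le\mathbb EX^2$. Together with (3), this gives
$$\sum_j|\mathcal D_\Sigma(B_j)u|^2\le\mathbb E\big[F^2|h(z)|^2\big]\le e^4\|h(z)\|_{L^\nu}^2,\qquad\nu=2L.$$

Let $\mathbf B(z)$ be the matrix with rows $z^\top B_j$. Then $\mathbb Eh=0$ and $Dh(z)[z']=2\mathbf B(z)z'$. Applying (G4), and then (G1) in $z'$, gives
$$\|h(z)\|_{L^\nu}\le C\Big\|\,\|\mathbf B(z)\|_F+\sqrt\nu\,\|\mathbf B(z)\|\,\Big\|_{L^\nu}.$$
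Both $\|\mathbf B(z)\|_F$ and $\|\mathbf B(z)\|$ have mean at most $\sqrt k$. The first is $\sqrt k$-Lipschitz. The second is $1$-Lipschitz, because $\|\sum_jc_jB_j\|\le|c|$. By (G1), $\|h(z)\|_{L^\nu}\le C(\sqrt{\nu k}+\nu)$. The squared Hilbert–Schmidt norm is thus at most $CL(k+L)$ for every unit $u$.

Now write $A=\sum_i\sigma_ig_iA_i$, with orthonormal $A_i$, independent standard Gaussians $g_i$, and $0\le\sigma_i\le\sigma$. The bound just proved gives
$$\Big\|\sum_i\sigma_i^2\mathcal D_\Sigma(A_i)^2\Big\|\le C\sigma^2L(k+L).$$
By (G5), $\mathbb E\|\mathcal D_\Sigma(A)\|\le C\sigma\sqrt{L(k+L)\log k}$. By (a), $\|\mathcal D_\Sigma(A)\|$ is a $C\sigma L$-Lipschitz function of $(g_i)$. A final use of (G1) proves (b). ∎

### A.2 Proof of Proposition 4

Let $\Psi(\Sigma)=H(I)^{-1/2}H(\Sigma)H(I)^{-1/2}$, so that $\Delta_T=\|\Psi(I_r\otimes M)-I\|$. If $\Sigma\in\mathcal C$, or if $\Sigma=I_r\otimes M$ and $\mathcal E$ holds, then $H(\Sigma)-\lambda_0I$ is positive semidefinite with diagonal entries at most $b$. In both cases,
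$$\|\Psi(\Sigma)-I\|\le nb/\lambda_0\le e^{2L}.\tag{4}$$
The hypothesis gives $m\ge k/\eta^2$ and $m/q\ge L^2/\eta^2$. So for any fixed $c'>0$, if the constant $c$ in the proposition is small enough,
$$e^{2L}e^{-c'm/q}\le e^{-c'm/(2q)}\le C\eta.\tag{5}$$

Let $\chi(W)$ equal $1$ when $\zeta(W)\le1/8$, equal $0$ when $\zeta(W)\ge1/4$, and be linear in $\zeta$ in between. It is $8/\sqrt m$-Lipschitz, and $I_r\otimes M\in\mathcal C$ on its support. By (G2), $\Pr(\zeta(W)\ge1/8)\le2e^{-c'm}$. Define the bounded Lipschitz map
$$Y(W)=\chi(W)\big(\Psi(I_r\otimes M)-I\big),$$
with $Y=0$ outside the support of $\chi$.

**Bounding the fluctuation.** Let $W'$ be an independent copy of $W$, and put $\dot M=(W^\top W'+W'^\top W)/m$. Then
$$DY(W)[W']=D\chi(W)[W']\,(\Psi-I)+\chi\,D\Psi\,[I_r\otimes\dot M].$$
The first term vanishes unless $\zeta(W)\ge1/8$. By (4) and (5), its $L^q$ norm is at most $C\sqrt{q/m}\,e^{2L}e^{-c'm/q}\le C\eta$.

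The second term has norm at most $\chi\|\Psi\|\,\|\mathcal D_{I_r\otimes M}(A)\|$, where $A=I_r\otimes M^{-1/2}\dot MM^{-1/2}$. For fixed $W$ in the support of $\chi$, the matrix $A$ is linear in $W'$ and satisfies $\|A\|_F\le C\|W'\|_F/\sqrt m$. Lemma 8(b) therefore applies conditionally on $W$, with $\sigma=C/\sqrt m$. Since $\chi\|\Psi\|\le1+\|Y\|$, (G4) gives
$$\|Y-\mathbb EY\|_{L^q}\le C\eta\,\big(1+\|Y\|_{L^q}\big).\tag{6}$$

**Bounding the bias.** Fix a unit vector $u$, let $v=H(I)^{-1/2}u$, and set
$$f(\Omega)=\mathbb E_\xi(v^\top\varphi(\Omega,\xi))^2+\lambda_0|v|^2-1 .$$
Under $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C$, the function $f$ has mean $u^\top(\Psi(\Sigma)-I)u$. By (2), its $L^2$ norm is at most $2e^{2L}$.

Let $G$ be an independent $r\times m$ standard Gaussian matrix, and take $\Omega=GW/\sqrt m$. Given $W$, this matrix is Gaussian with covariance $I_r\otimes M$. Given $G$, it is Gaussian with covariance $\Gamma\otimes I_k$, where $\Gamma=GG^\top/m$. The first description shows that $u^\top(\mathbb EY)u=\mathbb E[\chi f(\Omega)]$.

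Put $\zeta'=\zeta(G^\top)$ and $\chi'=\mathbf 1\{\zeta'\le1/4\}$. Write $\chi-\chi'=\chi(1-\chi')-\chi'(1-\chi)$. Conditioning on $W$ and on $G$, respectively, shows that $\chi f$ and $\chi'f$ have $L^2$ norm at most $2e^{2L}$. Cauchy–Schwarz, (G2) and (5) then give
$$\big|\mathbb E[(\chi-\chi')f]\big|\le Ce^{2L}e^{-c'm/2}\le C\eta .$$

It remains to bound $\mathbb E[\chi'f]=\mathbb E[\chi'\,u^\top(\Psi(\Gamma\otimes I_k)-I)u]$. When $\chi'=1$, the path $\Sigma_t=(I_r+t(\Gamma-I_r))\otimes I_k$ stays in $\mathcal C$ for $t\in[0,1]$. The matrix $A_t=\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}$ satisfies $\|A_t\|\le4\zeta'$ and $\|A_t\|_F\le4\sqrt{rk}\,\zeta'$. By Lemma 8(a),
$$\Big|\frac{d}{dt}\log u^\top\Psi(\Sigma_t)u\Big|\le\|\mathcal D_{\Sigma_t}(A_t)\|\le C(\sqrt{Lk}+L)\zeta'\le C\eta\sqrt m\,\zeta'.$$
By (G2), $\sqrt m\,\zeta'$ is sub-Gaussian with a constant depending only on $r$. Hence
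$$|\mathbb E[\chi'f]|\le\mathbb E\big[e^{C\eta\sqrt m\,\zeta'}-1\big]\le C\eta.$$
As $u$ was arbitrary, $\|\mathbb EY\|\le C\eta$.

**Combining the bounds.** With (6), we obtain $\|Y\|_{L^q}\le C\eta(1+\|Y\|_{L^q})$. Since $Y$ is bounded and $\eta$ is small, $\|Y\|_{L^q}\le C\eta$. Finally, (4) gives
$$\Delta_T\mathbf 1_{\mathcal E}\le\|Y\|+e^{2L}\mathbf 1\{\zeta(W)\ge1/8\}.$$
By (5), the last term has $L^q$ norm at most $C\eta$. ∎

## Appendix B. Proofs for Section 2.4 (Lower Bounds)

We use the following theorem of Nelson and Nguyen (2014).

**(NN)** Let $\gamma<1/3$. Suppose that, for each $j$-dimensional subspace of $\mathbb R^d$, a random $m\times d$ matrix preserves all norms in that subspace within $1\pm\gamma$ with probability at least $9/10$. Then $m\ge c\min\{d,j/\gamma^2\}$.

To recover the geometry of the points from their kernel matrix, we invert the kernel entry by entry. The next lemma shows that this preserves spectral bounds. Let $J=I+\mathbf 1\mathbf 1^\top$, and let $\circ$ denote the entrywise product.

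**Lemma 9.** *Symmetric matrices satisfy $|E_{ij}|\le2\|E\|_J$ and $\|E\circ E'\|_J\le3\|E\|_J\|E'\|_J$. Suppose $g(y)=\sum_{j\ge1}g_jy^j$ with $|g_j|\le a\varrho^{-j}$, and $\|E\|_J\le\varrho/6$. Then the entrywise image $g[E]$ satisfies $\|g[E]\|_J\le2a\|E\|_J/\varrho$.*

*Proof.* The first bound holds because $J_{ii}=2$. For the second, restrict the inequality $\pm E\otimes E'\preceq\|E\|_J\|E'\|_J\,J\otimes J$ to the indices $(i,i)$, and use $J\circ J\preceq3J$. The third follows by summing $|g_j|\,3^{j-1}\|E\|_J^j$ over $j$. ∎

### B.1 Radial Kernels

Write $\kappa(x,y)=f(|x-y|^2)$. Since $\kappa$ is nonconstant, $f$ is analytic on $(0,\infty)$ with $f'<0$. Take $x_1,\dots,x_n$ orthonormal. Then $K=(1-f(2))I+f(2)\mathbf 1\mathbf 1^\top$, so $s_1=\Theta(n)$ and $K+I\preceq2J$.

Suppose that points $z_1,\dots,z_n\in\mathbb R^m$ have a kernel matrix $\widetilde K$ with $\Delta\le\varepsilon$. Then $E=\widetilde K-K$ has zero diagonal and $\|E\|_J\le2\varepsilon$. Let
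$$D_{ij}=|z_i-z_j|^2-|x_i-x_j|^2.$$
We have $D=g[E]$ for $g(y)=f^{-1}(f(2)+y)-2$, which is analytic near $0$ and vanishes there. Lemma 9 gives $\|D\|_J\le C\varepsilon$. For $v\perp\mathbf 1$, it follows that
$$\Big|\,\big|\textstyle\sum_iv_iz_i\big|^2-|v|^2\Big|=\tfrac12|v^\top Dv|\le C\varepsilon|v|^2 .$$
For small $\varepsilon$ this forces $m\ge n-1$. If $z_i=Px_i$, then $P$ embeds the subspace $\{\sum_iv_ix_i:v\perp\mathbf 1\}$ with error $C\varepsilon$. Every $(n-1)$-dimensional subspace arises from some rotation, so (NN) proves part 1. ∎

### B.2 Polynomial Kernels

Take unit vectors with Gram matrix $G=(1-\tau)I+\tau\mathbf 1\mathbf 1^\top$, where $\tau=2^{-1/p}$. Then $K=J/2$, $s_1\ge n/3$, and $1-\tau\ge1/(2p)$.

Suppose $\Delta\le\varepsilon$, and let $E=\widetilde K-K$. The matrix $E'=(E_{ij}/K_{ij})=2E-\operatorname{diag}(E)$ satisfies $\|E'\|_J\le C\varepsilon$. Since $p$ is odd, the Gram matrix $\widetilde G$ of the projected points obeys
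$$\widetilde G-G=G\circ g[E'],\qquad g(y)=(1+y)^{1/p}-1.$$
The Taylor coefficients of $g$ are at most $1/p$ in absolute value, and $\|G\|_J\le1$. By Lemma 9,
$$\|\widetilde G-G\|_J\le C\varepsilon/p.\tag{7}$$
In particular $|Px_1|^2=1\pm C\varepsilon/p$, and (NN) with $j=1$ gives $m\ge c\min\{d,p^2/\varepsilon^2\}$.

Next, let $u$ be the unit vector along $\sum_ix_i$. Let $\Pi$ project onto $\{\sum_iv_ix_i:v\perp\mathbf 1\}$, a subspace orthogonal to $u$. We have $|\sum_ix_i|^2\ge n^2/2$ and $\mathbf 1^\top J\mathbf 1\le2n^2$. Also $|\sum_iv_ix_i|^2\ge|v|^2/(2p)$ for $v\perp\mathbf 1$. Hence (7) implies
$$|Pu|^2\in[1/2,2],\qquad|\Pi y|^2\le C\varepsilon^2/p,\qquad\text{where }y=P^\top Pu.\tag{8}$$

Rotate the configuration uniformly at random, independently of $P$. We may assume $d\ge320m$. With probability at least $9/10$, the projection of $u$ onto the row space of $P$ has squared norm at most $10m/d$. The vector $y$ lies in that row space, and $\langle y,u\rangle=|Pu|^2$. So when (8) also holds, $|y|^2\ge d/(40m)$. The component $y_\perp$ orthogonal to $u$ then satisfies
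$$|y_\perp|^2\ge\frac{d}{40m}-4\ge\frac{d}{80m}.$$

Given $P$ and $u$, the range of $\Pi$ is a uniform $(n-1)$-dimensional subspace of $u^\perp$. Thus $|\Pi y|^2\ge c(n/d)|y_\perp|^2$ with probability at least $9/10$. These two events and (8) hold together with positive probability. Therefore $cn/m\le C\varepsilon^2/p$, which completes part 2. ∎

### B.3 The Gaussian Kernel at a Small Ridge

Let $\ell=n-1$ and $\lambda=e^{-7\ell}$, so that $L=\Theta(n)$. For a unit vector $u$, take $x_j=ju/\sqrt\ell$ for $j=0,\dots,\ell$. Put $t=|Pu|^2$ and suppose $\Delta\le\varepsilon$. Every kernel entry then changes by at most $2\varepsilon$. For small $\varepsilon$, the entry indexed by $0$ and $\lceil\sqrt\ell\,\rceil$ forces $t\in[1/2,2]$.

Let $\alpha_j=(-1)^j\binom\ell j$ and $g\sim\mathcal N(0,1)$. Then
$$\alpha^\top\widetilde K\alpha=Q(t):=\mathbb E\,w_t(g),\qquad w_t(g)=\Big(2\sin\frac{\sqrt t\,g}{2\sqrt\ell}\Big)^{2\ell}.$$
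For $t\in[1/2,2]$, the range $\sqrt\ell\le|g|\le2\sqrt\ell$ shows that $Q(t)\ge4^{-\ell}e^{-3\ell}\ge e^{-5\ell}$. The range $g^2\le e^{-7}\ell$ contributes at most $(2e^{-7})^\ell\le Q(t)/2$. Differentiating the density of $\sqrt t\,g$ now gives, for large $\ell$,
$$tQ'(t)=\tfrac12\mathbb E\big[(g^2-1)w_t(g)\big]\ge\tfrac12\big(e^{-7}\ell/2-1\big)Q(t)\ge c\ell\,Q(t).$$

Since $\lambda|\alpha|^2\le e^{-7\ell}4^\ell\le Q(1)$, the bound $\Delta\le\varepsilon$ gives $|Q(t)-Q(1)|\le2\varepsilon Q(1)$. Hence $|t-1|\le C\varepsilon/\ell$. The direction $u$ was arbitrary, so (NN) with $j=1$ gives $m\ge c\min\{d,\ell^2/\varepsilon^2\}$. This proves part 3. ∎
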